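# Quantifier Reversal for Recurrent Neural Networks without Exploding Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ReLU recurrent neural network (RNN) can approximate a given continuous function to every accuracy by running long enough. The known constructions amplify perturbations of the hidden state exponentially. We ask which functions can be reached by *stable* RNNs, whose state-to-state gradients are bounded over all states and all time horizons. On an interval, the answer is exactly the Lipschitz functions. One architecture serves the entire Lipschitz unit ball, and only one of its weights depends on the target. Its error at time $t$ is $O(1/\log t)$. This rate is minimax optimal, whereas the optimal rate without stability is $1/t$. We also show that a stable RNN whose hidden state converges must converge exponentially fast. Such networks reach every polynomial, but not every entire function. Stable universal approximation therefore needs a clock that never stops.

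## 1 Introduction

Classical approximation theory for ReLU networks [4], [5] selects the network after the tolerance $\epsilon$ is known. Hutter, Abadie, and Bölcskei [1] reversed this order and proved, for polynomials, a statement of the form

$$\forall f:\ \exists\,\mathcal R:\ \forall\epsilon:\quad \mathcal R\text{ is within }\epsilon\text{ of }f\text{ at all sufficiently late times.}\tag{1}$$

Their result has since been extended to all continuous functions [2], and the optimal rates for smoothness classes are known [3].

The construction in [1] is driven by a clock that repeatedly doubles a tiny number until it reaches one. The constructions in [2], [3] decode a program by repeatedly magnifying a real number held in the hidden state. In both cases, the Jacobian of a late state with respect to an early one is exponentially large. This is the exploding gradient phenomenon [6], [7]. We investigate whether quantifier reversal depends on it.

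**Definition 1 (RNN [1]).** Let $\rho(s)=\max\{s,0\}$ act componentwise. An RNN $\mathcal R$ of hidden dimension $m$ processes $x\in[-1,1]$ according to

$$h[0]=\rho(A_xx+b_h),\qquad h[t+1]=\Phi(h[t]),\qquad \mathcal R_t(x)=A_oh[t]+b_o,$$

where $\Phi(h)=\rho(A_hh+b_h)$ for $h\in\mathbb R^m$.

**Definition 2 (Stability).** A map $\Phi$ is *$L$-stable* if $\operatorname{Lip}(\Phi^t)\le L$ for all $t\ge0$, and *stable* if this holds for some $L$. An RNN is stable if its map $\Phi$ is stable on all of $\mathbb R^m$.

Thus the state-to-state Jacobians of backpropagation through time must be bounded at every state, including states that no input produces. The functions $\mathcal R_t$ then have a common Lipschitz constant, so their limit is Lipschitz. Our central result is the converse. Let $\mathcal F$ be the set of 1-Lipschitz functions from $[-1,1]$ to $[-1,1]$.

**Theorem 1.** There are constants $m,L,C$ such that for every $f\in\mathcal F$ there is an $L$-stable RNN of hidden dimension $m$, with weights bounded by $L$, satisfying

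$$\|\mathcal R_t-f\|_\infty\le\frac{C}{\log t},\qquad t\ge2.$$

Only one weight depends on $f$. In particular, a function on $[-1,1]$ is the limit of a stable RNN if and only if it is Lipschitz.

The rate cannot be improved.

**Theorem 2.** For every $m$ there is a $c>0$ with the following property. For all $t,L\ge2$, some $f\in\mathcal F$ satisfies

$$\|\mathcal R_t-f\|_\infty\ge\frac{c}{\log(Lt)}$$

for every RNN of hidden dimension $m$ with weights bounded by $L$ and $\operatorname{Lip}(\Phi^s)\le L$ for $s\le t$.

The unconstrained minimax rate on $\mathcal F$ is $1/t$ [3, Theorem 1]. By Theorem 2, attaining it at fixed size and with bounded weights requires exponentially large gradients.

The network in Theorem 1 contains an irrational rotation, so its hidden state never converges. Our last result shows that perpetual motion is unavoidable in general, although it can be avoided for the polynomials treated in [1].

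**Theorem 3.**

1. If an RNN is stable and $h[t]$ converges for every $x\in[-1,1]$, then it converges exponentially fast, uniformly in $x$.
2. Every polynomial is the limit of such an RNN.
3. There is an entire function that no stable RNN approximates at a rate $O(t^{-c})$ with $c>0$. It is therefore not the limit of a stable RNN with convergent hidden state.

Sections 2–5 prove Theorem 1. Sections 6 and 7 prove Theorems 2 and 3.

**Notation.** We write $|\cdot|$ for the maximum norm, $\mathbb T=\mathbb R/\mathbb Z$, and $\|s\|$ for the distance from $s$ to $\mathbb Z$. For $c\ge0$, the operation $\operatorname{clip}(s,c)=\max\{-c,\min\{s,c\}\}$ acts componentwise. "PL" means continuous and piecewise affine with finitely many pieces. A compact polyhedron is a finite union of convex polytopes. We regard $\mathbb T$ as one by identifying it with the boundary of $[-1,1]^2$. A function $F$ on $\mathbb T$ is *antiperiodic* if $F(x+\frac12)=-F(x)$. An example is the triangle wave

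$$\tau(x)=\tfrac14-\|x\|.$$

### 1.1 Relationship to earlier work

The closest results are [1]–[3], which impose no stability constraint. Miller and Hardt [8] use the word stable for strict contractions. These forget their initial state and have only constant limits in the present setting. Norm-constrained networks are known to be dense in Lipschitz balls [9], [10], but there the network depends on $\epsilon$.

We use several existing ideas. Restarting a computation at ever longer intervals comes from [1]. Storing a program in the digits of a real weight is due to Siegelmann and Sontag [11]; see also [2], [3]. The analysis is an instance of averaging over a fast rotation [12], and the coefficients are chosen as in sigma–delta quantization [13]. The proof of Theorem 3(2) draws on ReLU realizations of refinement schemes [14], [15].

The new step is a way to use arbitrarily late digits of the program without amplifying them. The program is read at an exponentially fading amplitude, so its $n$-th instruction has an effect of order $e^{-cn}$. The network makes up for this by repeating the reading about $e^{cn}$ times. Most of the work lies in showing that the sensitivities of these repetitions cancel.

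## 2 Realizing piecewise affine dynamics through RNNs

We first show that stability need only be verified on a compact state space of our choice.

**Lemma 1.** Let $X$ be a compact polyhedron. Let $\Psi:X\to X$, $\iota:[-1,1]\to X$, and $o:X\to\mathbb R$ be PL, with $\Psi$ stable. Then there are a stable RNN and integers $\ell\ge1$, $t_0\ge0$ such that

$$\mathcal R_t(x)=o\big(\Psi^{\lfloor(t-t_0)/\ell\rfloor}(\iota(x))\big),\qquad t\ge t_0.$$

If the orbit of $\iota(x)$ converges, so does the hidden state.

*Proof.* Assume $X\subset[-1,1]^n$, and let $\widehat X=\{(r\xi,r):r\ge0,\ \xi\in X\}$. Triangulate the boundary of $[-1,1]^{n+1}$ so that $X\times\{1\}$ is a full subcomplex [16]. Fix the vertices of this subcomplex and send all other vertices to zero. Extending linearly on simplices, and then by positive homogeneity, gives a PL retraction $\pi:\mathbb R^{n+1}\to\widehat X$.

For a PL map $g$ on $X$, let $\widehat g$ be $\pi$ followed by $(r\xi,r)\mapsto rg(\xi)$. Since

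$$r'|\xi-\xi'|\le|r\xi-r'\xi'|+|r-r'|,$$

we have

$$\operatorname{Lip}(\widehat g)\le\operatorname{Lip}(\pi)\big(\|g\|_\infty+2\operatorname{Lip}(g)\big).\tag{2}$$

Each coordinate of $\widehat g$ is PL and positively homogeneous. It is hence a maximum of minima of linear forms [17], and is computed by a feed-forward ReLU network without biases.

Let $\Theta=\widehat{(\Psi,1)}$. Then $\Theta^t=\widehat{(\Psi^t,1)}$ for $t\ge1$, so $\Theta$ is stable by (2). Close the $\ell$ hidden layers of a network for $\Theta$ into a ring with an additive input $i[t]$. This realizes

$$\zeta[t+\ell]=\Theta(\zeta[t])+i[t+\ell].$$

The ring stays at zero until it receives input.

The pulse $(x,1)\mathbb 1_{\{t=0\}}$ is supplied by the neurons $\rho(\pm x)$ and by a neuron of bias one that is inhibited by a constant neuron. Passing the pulse through $\widehat{(\iota,1)}$ and a delay line, we obtain $i[t]=(\iota(x),1)$ at $\ell$ consecutive times and $i[t]=0$ otherwise. Finally, append a network for $\widehat o$. The output formula and the convergence statement follow.

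From an arbitrary hidden state, $i[t]$ vanishes after a bounded number of steps. Every later state is therefore obtained by composing iterates of $\Theta$ with boundedly many fixed layers. This proves stability. $\square$

**Remark 1.** The map $g\mapsto\widehat g$ is linear. Suppose that $\Psi=\Psi_0+\omega\Psi_1$ with $\omega\in[0,1]$, where $\Psi_1\ge0$ has one nonzero coordinate. Computing the two summands separately places $\omega$ in a single weight. All other weights are independent of $\omega$, and the stability constant of the RNN is bounded in terms of that of $\Psi$.

## 3 Repeating a program through a slowing clock

This section defines $\Psi$. Its clock is the rotation of $\mathbb T^2$ by $\theta=(-\sqrt2,\sqrt3)$. The program restarts whenever the first clock coordinate enters a window of radius $\delta$, and each run shrinks this window slightly.

**Lemma 2.** There are absolute constants $c,C>0$ such that, for all $n\ge1$:

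(a) Any $n$ consecutive points of an orbit of the rotation by $\pm\sqrt2$ or $\pm2\sqrt3$ cut $\mathbb T$ into arcs with lengths in $[c/n,C/n]$.

(b) Among $n$ consecutive points of an orbit of the rotation by $\theta$, the number in an axis-parallel square of area $S$ differs from $nS$ by at most $Cn^{5/6}$.

*Proof.* A quadratic irrational $\vartheta$ satisfies $\|s\vartheta\|\ge c/s$ for integers $s\ge1$, which gives the lower bound in (a). It also has a convergent with denominator $q\in[cn,n]$. Its first $q$ multiples lie within $1/q$ of the $q$ distinct multiples of $1/q$, which gives the upper bound.

Taking norms in $\mathbb Q(\sqrt2,\sqrt3)$ yields $\|h\cdot\theta\|\ge c|h|^{-3}$ for $h\in\mathbb Z^2\setminus\{0\}$. The Erdős–Turán–Koksma inequality [18] bounds the discrepancy by

$$C\Big(\frac1H+\sum_{0<|h|\le H}\frac1{n\|h\cdot\theta\|}\Big)=O\Big(\frac1H+\frac{H^5}n\Big).$$

Take $H=\lceil n^{1/6}\rceil$. $\square$

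We will choose constants

$$C_0,\quad M,\quad \Lambda,\quad K,\quad 1/\lambda,\quad k_0$$

in this order, each sufficiently large in terms of the preceding ones. None depends on $f$. The integers $C_0$ and $M\ge4$ are absolute and come from Lemmata 7 and 6. We take $\Lambda\ge2M$ to be a power of $3+2\sqrt2$, and $K\ge40$.

For $k\ge1$, put

$$\alpha_k=\Lambda^{-k},\qquad q_k=\frac{\Lambda^k-\Lambda^{-k}}{2\sqrt2},\qquad B_k=\lambda^{-q_k}.$$

Then $q_k$ is an integer in $[\Lambda^k/3,\Lambda^k/2]$, and $-q_k\sqrt2\equiv\alpha_k\pmod1$.

**The processor.** The data are $\zeta=(p,d,Q,S)\in\mathbb R^4$. An instruction reads $\zeta$ and signals $\xi\in[0,\infty)^3\times\mathbb R$, and returns new data and an output $o\in\mathbb R^2$. Unlisted registers are unchanged, and $o=0$ unless stated otherwise.

| Instruction | Effect, performed from left to right |
|---|---|
| LOAD | $d\leftarrow\min\{p,\xi_1\}$; $\ p\leftarrow p-d$; $\ Q\leftarrow\min\{d,\xi_2,\xi_3\}$ |
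| HALVE | $d\leftarrow d/2$ |
| ADD$_c$, for integers $\lvert c\rvert\le C_0$ | $S\leftarrow S+c\operatorname{clip}(\xi_4,\lvert Q\rvert)$ |
| EMIT | $o\leftarrow(d,S)$; $\ d,Q,S\leftarrow0$ |

Number these maps $\mathcal I_0,\dots,\mathcal I_{r-1}$. They are PL and positively homogeneous, and $|\mathcal I_i(\zeta,\xi)|\le C_1|\zeta|$ with $C_1=C_0+1$. For $w=(e,z,\zeta)\in\mathbb R^6$, define

$$e_i=\rho\big(\min\{e,\ 2rz-(2i-1)e,\ (2i+2)e-2rz\}\big),$$

$$P(w,\xi)=\Big(C_1e,\ \ C_1\big(2rz-\textstyle\sum_i2ie_i\big),\ \ \sum_i\operatorname{clip}\big(\mathcal I_i(\zeta,\xi),C_1e_i\big)\Big).$$

A program $i_1,i_2,\dots$ is encoded by $\omega=\sum_{s\ge1}2i_s(2r)^{-s}\in[0,1)$. If $z=e\omega$ and $|\zeta|\le e$, then $e_{i_1}=e$ and all other $e_i$ vanish. Thus $P$ executes instruction $i_1$, replaces $z/e$ by the code of the remaining program, and preserves $|\zeta|\le e$.

Zero data always produce zero data and zero output, whatever $e$ and $z$ are. Also $P(0,\xi)=0$. We require $\lambda\operatorname{Lip}(P)\le\frac14$.

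**Definition 3.** Let $\delta_0=\alpha_{k_0-1}/(K+1)$, and let $X$ consist of the states

$$(u,v,x,y,\delta,w)\in\mathbb T^4\times\mathbb R\times\mathbb R^6\quad\text{with}\quad |w|\le\delta\le\delta_0.$$

Set $a=\rho(\delta-\|u\|)$ and

$$\xi=\Big(\rho(K\delta-\|u\|),\ \ \rho\big(\delta-\big|\|u\|-K\delta/2\big|\big),\ \ \rho(\tau(v-x)),\ \ \tau(v)\Big),$$

$$(\widetilde w,o)=\lambda P\big(w-\operatorname{clip}(w,\rho(2\delta-\|u\|)),\ \xi\big).$$

The map $\Psi$ keeps $x$ fixed and updates

$$\begin{aligned}(u,v)^+&=(u,v)+\theta,& w^+&=\widetilde w+\lambda a\,(1,\omega,1,0,0,0),\\ \delta^+&=\delta-\rho(o_1),& y^+&=y+o_2.\end{aligned}$$

We have $|(\widetilde w,o)|\le|w|/4$. If $a>0$, then $(\widetilde w,o)=0$, and we say that a *run starts*. It follows that $\Psi$ is a PL self-map of $X$.

**The program.** For each $k\ge k_0$ the program contains a *block*, consisting of

- LOAD at position $q_k$, followed by $j_k$ copies of HALVE;
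- ADD$_{c_s}$ at position $q_k+s$, for $q_k\le s<2q_k$;
- EMIT at position $Mq_k-1$.

All other positions hold ADD$_0$. The coefficients $c_s$ will be chosen in Section 5. To define $j_k$, put

$$Q_k(u,\delta)=\min\Big\{a,\ B_k\rho\big(\delta-\big|\|u+\alpha_k\|-K\delta/2\big|\big)\Big\},\qquad I_k=\Big[\frac{3\alpha_k}{2K},\frac{3\alpha_k}K\Big].$$

If $Q_k>0$, then $|\alpha_k-K\delta/2|<2\delta$, and hence

$$1.8\le K\delta/\alpha_k\le2.3.\tag{3}$$

Conversely, $Q_k\ge\delta/2$ if both $\|u\|$ and $|\alpha_k-K\delta/2|$ are at most $\delta/4$. Choose $j_k$ so that

$$\eta_k:=2^{j_k+1}\int_{I_k}\int_{\mathbb T}\frac{Q_k(u,\delta)}{\delta^2}\,du\,d\delta\in[1,2).$$

Then $2^{j_k}$ is comparable to $\Lambda^k$, with constants depending only on $K$. In particular, $0\le j_k<q_k$. Since $Mq_k\le q_{k+1}$, the blocks do not overlap.

The effect of block $k$ is described by $\kappa_k=2^{-j_k}B_k^{-M}$ and

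$$G_k=2^{j_k}\sum_{s=q_k}^{2q_k-1}c_s\operatorname{clip}\Big(B_k\lambda^{-s}\tau(v'+s\sqrt3),\ \min\{Q_k,B_k\rho(\tau(v'-x))\}\Big),\tag{4}$$

where $v'=v+q_k\sqrt3$.

**Lemma 3.** Suppose a run starts at $(u,v,x,\delta)$, and let $k$ be the least index with $\alpha_k<(K+1)\delta$. Only blocks $k$ and $k+1$ can produce output in this run. Both finish before the clock returns to $\{\|u\|<2\delta\}$. Together they add $\sum_j\kappa_jG_j$ to $y$ and subtract

$$D=\kappa_{k+1}a+(\kappa_k-\kappa_{k+1})\min\big\{a,\ B_k\rho(K\delta-\|u+\alpha_k\|)\big\}\tag{5}$$

from $\delta$. If $\delta\in I_j$, then $j=k$ and $D=\kappa_ka$.

*Proof.* The choice of $\delta_0$ gives $k\ge k_0$. Minimality of $k$ gives $Mq_{k+1}\le M\Lambda^2/(K\delta)$. By Lemma 2(a), a return takes at least $c/\delta$ steps, for an absolute $c>0$. For large $K$, the program therefore runs undisturbed through block $k+1$.

Instruction number $s$ is executed $s$ steps after the start. Measure the data at that time in units of $\lambda^s$. By homogeneity, the data begin as $(a,0,0,0)$, instruction $s$ sees the signals multiplied by $\lambda^{-s}$, and its output is multiplied by $\lambda^{s+1}$.

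At the LOAD of block $j$, the first clock coordinate is $u+\alpha_j$. For $j<k$ we have $\xi_1=0$, so the block does nothing. Block $k$ loads into $d$ the minimum in (5), and emits $\kappa_k$ times this minimum together with $\kappa_kG_k$.

At the LOAD of block $k+1$, the window radius is still at least $3\delta/4$, whereas

$$\|u+\alpha_{k+1}\|\le\big(1+(K+1)/\Lambda\big)\delta.$$

Hence $\xi_1\ge\delta$ and $\xi_2=0$. This block takes all that remains of $p$ and contributes nothing to $y$. The data then stay zero until the next start. This proves (5).

If $\delta\in I_j$, then $\alpha_{j-1}\ge(K+1)\delta$ and $\alpha_j\le(K-2)\delta$. Thus $j=k$ and the minimum equals $a$. By (3), all $G_j$ with $j\ne k$ vanish. $\square$

Crediting each run with its effect at the moment it starts gives the *reduced system*

$$(u,v)^+=(u,v)+\theta,\qquad \delta^+=\delta-D,\qquad y^+=y+\sum_k\kappa_kG_k.\tag{6}$$

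From the first start onwards, (6) agrees with $\Psi$ whenever no output is pending. Its $\delta$-trajectory depends neither on $x$ nor on the $c_s$.

To estimate Lipschitz constants, we move the initial state along a line segment and denote derivatives with respect to the segment parameter by dots. Up to any fixed time, all state variables and arguments of minima are piecewise affine in this parameter. We disregard the finitely many parameter values at which a formula or a sign changes.

**Lemma 4.** Every orbit of (6) with $\delta>0$ has the following properties.

(a) $|\dot\delta^+|\le\max\{|\dot\delta|,|\dot u|\}$.

(b) It spends at most $B_k/\kappa_k$ steps in $I_k$.

(c) It lies below $I_k$ after $\exp(O(\Lambda^k))$ steps.

*Proof.* By (5),

$$\dot\delta^+=\dot\delta-A_1(\dot\delta\pm\dot u)-A_2(K\dot\delta\pm\dot u),$$

with $A_1,A_2\ge0$ and $A_1+KA_2\le2K\kappa_kB_k\le1$. This gives (a).

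Let $\delta_*=\min I_k$. By Lemma 2(a), we have $\|u\|\le\delta_*/2$ at least once in every $O(1/\delta_*)$ steps. At such a time, $D\ge\kappa_k\delta_*/2$ if $\delta\in I_k$, and $D\ge\kappa_{k+1}\delta_*/2$ if $\delta\ge\delta_*$. The times in (b) and (c) are therefore $O(1/(\kappa_k\delta_*))$ and $O(1/(\kappa_{k+1}\delta_*^2))$, respectively. $\square$

## 4 Averaging over repeated runs

While $\delta$ crosses $I_k$, the clock has ample time to equidistribute. The mean of $a$ is $\delta^2$. We therefore expect $y$ to follow the function $H_k$ defined by

$$g_k(\delta,x)=\frac1{\delta^2}\int_{\mathbb T^2}G_k\,du\,dv,\qquad H_k(\delta,x)=\int_\delta^{\delta_0}g_k(\sigma,x)\,d\sigma.$$

We first show that $H_k$ is a slightly smoothed multiple of

$$Z_k(x)=\sum_{s=q_k}^{2q_k-1}c_s\tau(x+s\sqrt3).$$

**Lemma 5.** We have

$$H_k(\delta,x)=\sum_{s=q_k}^{2q_k-1}c_s\,(\tau*\nu_{s,\delta})(x+s\sqrt3),$$

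where the $\nu_{s,\delta}$ are even, supported in $[-1/B_k,1/B_k]$, and take values in $[0,B_k^2]$. Their common integral $W_k(\delta)\le\eta_k$ equals $\eta_k$ for $\delta$ below $I_k$. Moreover,

$$\|H_k(\delta,\cdot)-W_k(\delta)Z_k\|_\infty\le\frac{2C_0}{B_k},\qquad \operatorname{Lip}\big(H_k(\delta,\cdot)-W_k(\delta)Z_k\big)\le4C_0,\tag{7}$$

$$|g_k|\le2^{j_k+1}\big(\|Z_k\|_\infty+C_0/B_k\big).\tag{8}$$

*Proof.* For $0\le r_1,r_2<\frac14$,

$$\int_{\mathbb T}\mathbb 1_{\{\tau(v-x)>r_1\}}\big(\mathbb 1_{\{\tau(v)>r_2\}}-\mathbb 1_{\{\tau(v)<-r_2\}}\big)\,dv=\frac12\sum_{\pm,\pm}\tau(x\pm r_1\pm r_2).$$

Indeed, both sides have mean zero. Their second derivatives both consist of masses $-1$ at the four points $\pm r_1\pm r_2$ and masses $+1$ at the antipodal points.

Writing each clip in (4) as an integral over its level sets now gives

$$\int_{\mathbb T}G_k\,dv=2^{j_k-1}\sum_sc_s\sum_{\pm,\pm}\int_0^{Q_k}\tau\Big(x+s\sqrt3+\frac{(\pm1\pm\lambda^s)\ell}{B_k}\Big)d\ell.$$

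Thus $g_k$ is a sum of convolutions with even, nonnegative kernels of the stated support. These kernels are bounded by $2^{j_k+3}B_k/\delta$ and have the common integral $2^{j_k+1}\delta^{-2}\int Q_k\,du\le2^{j_k+1}$. Integration in $\delta$ proves the representation of $H_k$.

Convolution with an even probability density of this support changes $\tau$ only within $1/B_k$ of its corners. There it changes values by at most $1/B_k$ and slopes by at most $2$. By Lemma 2(a), these neighborhoods are disjoint for different $s$. This gives (7) and (8). $\square$

Stability requires the averaging to be accurate for derivatives as well as values. For an orbit of (6), define

$$E_k[t]=\sum_{i<t}\Big(\kappa_kG_k[i]-H_k(\delta[i+1],x)+H_k(\delta[i],x)\Big).$$

With $H=\sum_kH_k$, we then have

$$y[t]=y[0]+H(\delta[t],x)-H(\delta[0],x)+\sum_kE_k[t].\tag{9}$$

**Lemma 6.** If $M$ is a sufficiently large absolute constant, then $|E_k[t]|\le1/B_k$ for every orbit and all $t$. If $|\dot u|,|\dot v|,|\dot x|,|\dot\delta|\le1$ initially, then also $|\dot E_k[t]|\le1/B_k$.

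*Proof.* We drop the index $k$. Exponents written $O(1)$ are absolute. This is possible because, for large $k_0$, the number $B$ exceeds $C_0$, $K$, $q$, $2^j$, and $1/\min I$.

By (3) and $D\le\delta/10$, only the times with $\delta[i]\in I$ contribute. By Lemma 4, they form an interval of length $N\le B/\kappa$, and $|\dot\delta|\le1$ throughout.

*Regularity.* The functions $G$ and $a$ are affine off a set $\Sigma$ consisting of $O(q)$ pieces of hyperplanes. On each piece, one of $u,v$ is an affine function of the other variables, with coefficients $O(K)$. To see this, note that the nonzero quantities compared in a summand of (4) have slopes $\pm1$ in $u$, $\pm B$ in $u$, $\pm B$ in $v$, and $\pm B\lambda^{-s}$ in $v$, respectively. Their leading slopes cannot cancel, and each has slopes in $\delta,x$ at most $K$ times as large.

Consequently, as $(\delta,x)$ moves by at most $h$, the slice of $\Sigma$ sweeps through $O(qK/h)$ squares of a grid of mesh $h$ on $\mathbb T^2$. Differentiation under the integral shows that $g$ is continuously differentiable, and that $g$, $\nabla g$, and $\operatorname{Lip}(\nabla g)$ are bounded by $B^{O(1)}$.

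Put $F=G-ag$. For every $(\delta,x)$, both $F$ and its full gradient have mean zero over $\mathbb T^2$. Both are bounded by $B^{O(1)}$ and are $B^{O(1)}$-Lipschitz on boxes avoiding $\Sigma$. Since $D=\kappa a$, a summand of $E$ equals

$$\kappa F-\int_0^{\kappa a}\big(g(\delta-\sigma,x)-g(\delta,x)\big)\,d\sigma.$$

The integral and its derivative are at most $\kappa^2B^{O(1)}$ in modulus.

*Cancellation.* Let $n=\lceil\kappa^{-1/2}\rceil$ and $h=1/\lceil n^{1/18}\rceil$. During $n$ consecutive steps, $\delta$ and $\dot\delta$ change by at most $2n\kappa\le h$, while $\dot u,\dot v,\dot x$ are constant.

Consider a grid square not swept by $\Sigma$ during these steps. At every visit to it, $F$ and $\dot F$ are within $hB^{O(1)}$ of their means over the square, computed with $\delta$ and $\dot\delta$ frozen at the first step. The swept squares have total area at most $hB^{O(1)}$, and on them we use $|F|,|\dot F|\le B^{O(1)}$. Lemma 2(b) and the vanishing means give

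$$\Big|\sum F\Big|+\Big|\sum\dot F\Big|\le B^{O(1)}\big(nh+h^{-2}n^{5/6}\big)\le B^{O(1)}nh.$$

Split the $N$ steps into groups of length $n$ and one shorter group. We obtain

$$|E|+|\dot E|\le B^{O(1)}\big(\kappa Nh+\kappa n+\kappa^2N\big)\le B^{O(1)}\kappa^{1/36}.$$

Since $\kappa\le B^{-M}$, the claim follows. $\square$

## 5 Approximation of Lipschitz functions

It remains to choose the coefficients. The sum of the functions $H_k$ must approach the target while its partial sums keep a common Lipschitz constant. We begin with a single block.

**Lemma 7.** There is an absolute integer $C_0$ with the following property. If $R$ is antiperiodic and $\operatorname{Lip}(R')\le4\Lambda^k$, then there are integers $|c_s|\le C_0$, $q_k\le s<2q_k$, such that

$$\operatorname{Lip}(\eta_kZ_k-R)\le C_0,\qquad\|\eta_kZ_k-R\|_\infty\le C_0\Lambda^{-k}.$$

*Proof.* List the points $-s\sqrt3$ modulo $\frac12$ as $x_0<\dots<x_{q_k}=x_0+\frac12$. By Lemma 2(a), their spacings are comparable to $\Lambda^{-k}$, with absolute constants. Choose slopes $\sigma_i\in2\eta_k\mathbb Z$ successively so that

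$$\Big|\sum_{l\le i}\sigma_l(x_l-x_{l-1})-R(x_i)+R(x_0)\Big|\le\eta_k(x_i-x_{i-1}).$$

Then $\sigma_i-R'=O(1)$ on $[x_{i-1},x_i]$. Extend this step function antiperiodically. Its jumps, including the one at $x_0$, are bounded multiples of $2\eta_k$. Its mean-zero primitive is therefore of the form $\eta_kZ_k$, with bounded integer coefficients.

The difference $\eta_kZ_k-R$ has bounded slope and oscillates by $O(\Lambda^{-k})$ on $[x_0,x_0+\frac12]$. Being antiperiodic, it has a zero there. $\square$

Write $Y_k=\sum_{j=k_0}^kH_j(0,\cdot)$, with $Y_{k_0-1}=0$. The next lemma says that corners from different blocks do not pile up.

**Lemma 8.** For any coefficients $|c_s|\le C_0$, the oscillation of $Y_k'$ on an interval of length $\ell=\Lambda^{-k}$ is bounded by an absolute constant.

*Proof.* Put $\mu_j=1/B_j$. By Lemma 5, the second derivative of $H_j(0,\cdot)$ consists of bumps of radius at most $\mu_j$, mass at most $4C_0$, and height at most $2C_0\mu_j^{-2}$. Their centers are the points $-s\sqrt3$ modulo $\frac12$, with $q_j\le s<2q_j$.

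These index ranges are disjoint and lie below $\Lambda^k$. By Lemma 2(a), all centers are separated by an absolute multiple of $\ell$. The blocks with $\mu_j\le\ell$ hence contribute $O(1)$ bumps to the interval in total.

Every other block contributes at most one bump. Since $q_{j+1}\ge3q_j$, at most one block has $\ell<\mu_j<\ell^{1/3}$. A block with $\mu_j\ge\ell^{1/3}$ contributes mass at most $2C_0\mu_j^{-2}\ell\le2C_0\mu_j$, and $\sum_j\mu_j\le1$. $\square$

*Proof of Theorem 1.* Rescale the argument by $x\mapsto(x+1)/8$ and divide the values by $16$. We may then assume that $f$ is defined on $[0,\frac14]$, with $|f|\le\frac1{16}$ and $\operatorname{Lip}(f)\le\frac12$. The initial state is

$$\iota(x)=(0,0,x,0,\delta_0,0),$$

so a run starts at time zero. The readout is $\tau(y-\frac14)$, which equals $y$ when $|y|\le\frac14$.

*Choice of the program.* Let $\varepsilon_k(x)$ be the eventual value of $E_k[t]$ on the orbit of $\iota(x)$. It depends only on the coefficients of block $k$. By Lemma 6, its supremum norm and its Lipschitz constant are at most $1/B_k$.

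Suppose the blocks before $k$ have been chosen and $\operatorname{Lip}(Y_{k-1})\le\Lambda$. Let $F_k$ be the continuous antiperiodic function that equals $f-\sum_{j<k}\varepsilon_j$ on $[0,\frac14]$ and is affine on $[\frac14,\frac12]$. For large $k_0$ it is 1-Lipschitz.

Denote by a bar the centered moving average over intervals of length $\Lambda^{1-k}$. The function $R=\overline{F_k}-\overline{Y_{k-1}}$ is antiperiodic and satisfies

$$\operatorname{Lip}(R')\le2(1+\Lambda)\Lambda^{k-1}\le4\Lambda^k.$$

Choose block $k$ by Lemma 7. Then

$$Y_k-F_k=(Y_{k-1}-\overline{Y_{k-1}})+(\overline{F_k}-F_k)+(\eta_kZ_k-R)+(H_k(0,\cdot)-\eta_kZ_k).$$

By Lemmata 7 and 8 and by (7), each of the four terms has Lipschitz constant $O(1)$ and supremum norm $O(\Lambda^{1-k})$, with absolute constants. For large $\Lambda$ we get $\operatorname{Lip}(Y_k)\le\Lambda$, which closes the induction.

*Convergence.* Since $\|F_k-F_{k-1}\|_\infty\le1/B_{k-1}$, the preceding estimates give

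$$\|Y_k-F_k\|_\infty=O(\Lambda^{1-k})\quad(k\ge k_0),\qquad \|Z_k\|_\infty=O(\Lambda^{2-k})\quad(k>k_0).\tag{10}$$

Also $\|\eta_{k_0}Z_{k_0}\|_\infty\le\frac1{16}+C_0\Lambda^{-k_0}$. By (7) and (9), we have $|y[t]|\le\frac14$ for all $t$, provided $k_0$ is large. From now on, implied constants may depend on the constants of the construction, but not on $f$.

By Lemmata 3 and 4(c), after $\exp(O(\Lambda^k))$ steps all runs starting with $\delta\ge\min I_k$ have delivered their output. At every later time, (7), (9), and (10) yield

$$y[t]=Y_k(x)+\sum_{j\le k}\varepsilon_j(x)+O(\Lambda^{-k})=f(x)+O(\Lambda^{-k}).$$

The error is therefore $O(1/\log t)$.

*Stability before the first start.* The space $X$ is the product of a torus and a convex polytope. It thus suffices to bound derivatives along unit-speed segments with $\delta>0$. Consider an arbitrary such initial state.

Until a run starts, $|w[t]|\le4^{-t}\delta[0]$, and hence $\delta[t]\ge\frac23\delta[0]$. By Lemma 2(a), the first start occurs within $O(1/\delta[0])$ steps. Call a time *exceptional* if $\|u\|\le K\delta[0]$ or $|\tau(v)|\le\delta[0]$. By the same lemma, only $O(1)$ exceptional times precede the first start.

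At every other time, $\xi_1=\xi_2=0$, no clearing of $w$ occurs, and $|\xi_4|>|w|$. The pair $(w^+,o)$ is then locally a $\frac14$-Lipschitz function of $w$ alone. Consequently,

$$|\dot w|+|(\dot u,\dot v,\dot x,\dot y,\dot\delta)|$$

does not increase. At an exceptional time it grows by at most a constant factor. It is therefore bounded up to the first start.

*Stability after the first start.* Start the reduced system at that time. Lemma 4(a) bounds $\dot\delta$, and Lemma 6 bounds $\sum_k|\dot E_k|$.

The function $H$ is Lipschitz. Indeed, the intervals $I_k$ are disjoint, so $|\partial_\delta H|\le\sup_k\|g_k\|_\infty=O(1)$ by (8) and (10). For each $\delta>0$ there is also a $k$ with $H(\delta,\cdot)=Y_{k-1}+H_k(\delta,\cdot)$, and this function has Lipschitz constant $O(\Lambda)$ by (7) and Lemma 7. Now (9) bounds $\dot y$.

By Lemma 3, the actual values of $\delta$ and $y$ differ from the reduced ones by at most two pending outputs. Their derivatives are bounded by (4), (5), and $M\ge4$. Finally,

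$$|\dot w^+|\le\tfrac14|\dot w|+O\big(|(\dot u,\dot v,\dot x,\dot\delta)|\big),$$

so $\dot w$ is bounded as well. Hence $\Psi$ is stable, uniformly in $f$.

Lemma 1 and Remark 1 give the required RNN. An arbitrary Lipschitz function is handled by scaling the readout. $\square$

## 6 Optimality of the convergence rate

A bound on the sensitivity to the hidden state also limits the sensitivity to the weights. At time $t$, only $O(\log t)$ digits of each weight of a stable RNN have an appreciable effect.

**Lemma 9.** Let $t,L\ge2$ and $0<\epsilon\le1$. The functions $\mathcal R_t$ of the networks in Theorem 2 can be covered by $(Lt/\epsilon)^{C}$ sets of uniform diameter at most $\epsilon$, where $C$ depends only on $m$.

*Proof.* The inequality $|h[s+1]-h[s]|\le L|h[1]-h[0]|$ bounds all states up to time $t$ by $(Lt)^{O_m(1)}$. Consider a second admissible network, with states $\widetilde h[s]$ and weights within $\gamma$ of the first. Telescoping gives

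$$|h[t]-\widetilde h[t]|\le L|h[0]-\widetilde h[0]|+L\sum_{s=1}^t\big|\Phi(\widetilde h[s-1])-\widetilde h[s]\big|\le\gamma(Lt)^{O_m(1)}.$$

A bound of the same form holds for the outputs. Partition the weight cube $[-L,L]^{m^2+3m+1}$ into cubes of side $\epsilon(Lt)^{-O_m(1)}$. $\square$

*Proof of Theorem 2.* Divide $[-1,1]$ into $n$ equal intervals and place a tent of height $\pm1/n$ on each. This gives $2^n$ members of $\mathcal F$ at mutual distance $2/n$. If each were approximated with error below $1/(2n)$, Lemma 9 would imply $2^n\le(Ltn)^C$. This fails for $n=\lceil C'\log(Lt)\rceil$ with $C'$ large in terms of $m$. $\square$

## 7 Networks with convergent hidden state

We now turn to Theorem 3. Its first part rests on the fact that a PL map has the same form at all sufficiently small scales around a fixed point.

*Proof of Theorem 3(1).* Write $A=A_h$, and let $L$ be a stability constant. The maps $x\mapsto h[t]$ have a common Lipschitz constant. They therefore converge uniformly to a bounded family of fixed points $z(x)$. It suffices to find $n$ such that

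$$|h[t+n]-z(x)|\le\tfrac12|h[t]-z(x)|\qquad\text{for all }x\text{ and all }t\ge n.$$

Suppose this fails for every $n$. Write the offending state as $z_n+r_nu_n$, where $z_n$ is its limit, $|u_n|=1$, and $0<r_n\to0$. Rescaling $\Phi$ around $z_n$ gives the $L$-stable maps

$$\Phi_n(u)=\rho(\beta_n+Au)-\rho(\beta_n),\qquad \beta_n=(Az_n+b_h)/r_n.$$

The orbit $\Phi_n^t(u_n)$ tends to zero, is bounded by $L$, and has norm above $1/(2L)$ for $t\le n$.

Pass to a subsequence along which $u_n\to u$, $z_n\to z$, and $\beta_n\to\beta\in[-\infty,\infty]^m$, and along which $\rho(\beta_n)=\Delta\beta_n$ for a fixed diagonal zero-one matrix $\Delta$. Then $\Phi_n$ converges locally uniformly to an $L$-stable map $\Phi_\infty$, with

$$|\Phi_\infty^t(u)|\ge1/(2L)\qquad\text{for all }t.\tag{11}$$

Let $J$ index the finite coordinates of $\beta$, and let $V=\{v:v=\Delta Av\}$. Since $(Az+b_h)_J=0$, the vector $(z_n-z)/r_n\in V$ is sent to $(\beta_n)_J$ by the linear map $v\mapsto(Av)_J$. The image of $V$ is closed, so it also contains $\beta_J$. Using a linear right inverse, we find $w_n\in V$ with $w_n\to0$ and $(Aw_n)_J=(\beta_n-\beta)_J$.

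For large $n$ and all $|v|\le L$, we claim that

$$\Phi_\infty(w_n+v)=w_n+\Phi_n(v).$$

On $J$, this follows from $\rho(\beta_n)_J-\rho(\beta)_J=(\Delta Aw_n)_J=(w_n)_J$. Outside $J$, both maps act as $\Delta A$ on the vectors in question.

Hence $\Phi_\infty^t(w_n+u_n)\to w_n$ as $t\to\infty$, and

$$\limsup_{t\to\infty}|\Phi_\infty^t(u)|\le|w_n|+L|u-u_n-w_n|.$$

The right-hand side tends to zero, contradicting (11). $\square$

*Proof of Theorem 3(2).* Rescale the domain to $[0,1]$, and let $p$ be a polynomial. Fix a large integer $b$, and let $p_k$ be the piecewise linear interpolant of $p$ on the grid $b^{-k}\mathbb Z$. Put $\chi(r)=\rho(1-|r|)$.

Attach to node $j$ of level $k$ the polynomial $g_{k,j}(s)=p''((j+s)/b^k)$, identified with its coefficient vector. For $0\le j\le b^k$, these vectors are bounded by a number $R$ independent of $b$ and $k$. There are linear maps $S$ and $E_i$, $0\le i<b$, such that

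$$g_{k,j+1}=Sg_{k,j},\qquad g_{k+1,bj+i}=E_ig_{k,j}.$$

The norms of $S$, $S^{-1}$, and $E_i$ are bounded independently of $b$. The state at level $k$ consists of $r=b^kx$ modulo $3$ and the three vectors

$$U_l=\sum_{j\equiv l\ (\mathrm{mod}\ 3)}\chi(b^kx-j)\,g_{k,j}.$$

For $|r-j|<1$ we have, with the indices of $U$ taken modulo $3$,

$$g_{k,j}=SU_{j-1}+U_j+S^{-1}U_{j+1},\qquad (r-j)g_{k,j}=S^{-1}U_{j+1}-SU_{j-1}.$$

Thus $\ell(r)g_{k,j}$ is linear in $U$ for every affine function $\ell$, and

$$\rho(\ell(r))\,g_{k,j}=\operatorname{clip}\big(\ell(r)g_{k,j},\ R\rho(\ell(r))\big).$$

Let $n=bj+i$. Writing $\chi$ as a combination of three ReLUs gives a PL expression for $\chi(br-n)g_{k,j}$ in terms of $(r,U)$, with Lipschitz constant $O(b)$. Clip this expression at $R\chi(br-n)$ and call the result $V_n$. For arbitrary $(r,U)$, at most two of the $V_n$ are nonzero. Hence

$$r^+=br,\qquad U_l^+=\operatorname{clip}\Big(\sum_{n=bj+i\,\equiv\,l}E_iV_n,\ R\Big)$$

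defines a PL self-map $\Omega$ of the product of a circle and a cube. It advances the level by one. Its Lipschitz constant is at most $Cb$, with $C$ independent of $b$.

The interpolation error $(p-p_k)(n/b^{k+1})$ is $b^{-2k}$ times a linear functional of $g_{k,j}$ that depends only on $i$ and $b$. Therefore

$$p_{k+1}(x)-p_k(x)=b^{-2k}\varphi(r,U)$$

for one PL function $\varphi$. Embed the state space of $\Omega$ as a polyhedron, with points $\zeta$, and define

$$\Psi(\sigma\zeta,\sigma,y)=\big(b^{-2}\sigma\Omega(\zeta),\ b^{-2}\sigma,\ y+\sigma\varphi(\zeta)\big),\qquad0\le\sigma\le1,$$

where $y$ lies on a sufficiently long circle.

As in (2), the first two components of $\Psi^t$ have Lipschitz constant $O((C/b)^t)$. For $b>C$ these constants are summable, so $\Psi$ is stable and its orbits converge. Starting at level zero with $\sigma=1$ and $y=p_0(x)$ gives $y[k]=p_k(x)$. Lemma 1 completes the proof. $\square$

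*Proof of Theorem 3(3).* Let $\mathcal B$ be the Banach space of entire functions $\sum_na_nx^n/n!$ with real coefficients and norm $\sup_n|a_n|<\infty$. Let $\mathcal S_m\subset\mathcal B$ consist of the functions approximated with error at most $mt^{-1/m}$, for all $t\ge2$, by an $m$-stable RNN whose hidden dimension and weights are bounded by $m$.

By Lemma 9, the closure of $\mathcal S_m$ has covering numbers $\epsilon^{-O_m(1)}$ in the uniform norm on $[-1,1]$. A ball of $\mathcal B$ contains balls of every finite dimension, so its covering numbers exceed every power of $1/\epsilon$. Each $\mathcal S_m$ is thus nowhere dense. By Baire's theorem, some $f\in\mathcal B$ lies in none of them. The last assertion follows from part (1). $\square$

## 8 Conclusion and Outlook

Quantifier reversal remains possible without exploding gradients, and Lipschitz continuity is the only restriction on the target. The cost is runtime. On the Lipschitz unit ball, error $\epsilon$ requires $\exp(\Theta(1/\epsilon))$ steps instead of $\Theta(1/\epsilon)$. Polynomials retain their exponential convergence and need no clock at all.

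These results assume exact arithmetic, and the constants in Theorem 1 are large. Stability concerns gradients with respect to the hidden state; gradients with respect to the weights may still grow polynomially in $t$. It remains open whether Theorem 1 extends to $d$ variables with rate $(\log t)^{-1/d}$. It would also be interesting to identify the limits available under the stronger constraint $\|A_h\|_2\le1$.
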